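# Overdetermined nonlinear systems under the batch Polyak–Łojasiewicz condition: the cost of approaching the global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yudin and Gasnikov analyse their stochastic Gauss–Newton method under a Polyak–Łojasiewicz condition imposed on every batch of equations, and they allow more equations than unknowns. We ask what this condition implies about the global minimum of the residual of an overdetermined system in $n$ unknowns. A consistent system turns out to have no spurious stationary points. An inconsistent one may have arbitrarily bad local minima, but a deterministic modification of the method always comes within a factor $\sqrt{n+1}$ of the global minimum. For every $\rho>1$, one run of a stochastic modification comes within a factor $\rho$ with probability at least $(1-\rho^{-2})^{n+1}$, whatever the number of equations and the conditioning. A matching lower bound shows that the oracle complexity is $(1-\rho^{-2})^{-n}$ up to polynomial factors.

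**Keywords:** overdetermined systems, Gauss–Newton method, Polyak–Łojasiewicz condition, Haar condition, global optimization, random weights, complexity bounds.

## 1. Introduction

### 1.1. Motivation

For a smooth map $F:\mathbb R^n\to\mathbb R^m$, consider the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\|F(x)\|.\tag{1}$$

The standard global guarantees for the Gauss–Newton method assume that the Jacobian has uniformly independent rows, which forces $m\le n$ [2, 3]. Lower complexity bounds for nondegenerate systems are studied in [4, 5]. For $m>n$, problem (1) is a nonconvex regression, and the usual guarantees concern stationary points or a neighbourhood of a solution.

Yudin and Gasnikov [1, Assumption 7] require independence only within batches of at most $n$ equations. This makes sense for $m>n$, and they use it there to obtain linear convergence down to a nonvanishing additive error [1, Theorem 11]. Their condition makes every square subsystem solvable. But different subsystems have different solutions, so it is not clear what it says about the whole system. This suggests the following question.

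> If every $n$ of the $m$ equations are uniformly nondegenerate, how close to $f^*$ can one get, and at what cost?

Call $x$ a *$(\rho,\epsilon)$-solution* if $f(x)\le\rho f^*+\epsilon$.

Independence of every $n$ rows is known in approximation theory as the Haar condition, under which the Chebyshev problem $\min_x\max_i|F_i(x)|$ is well behaved [6]. Its solution gives $\rho=\sqrt m$ in (1). Grid search gives any $\rho>1$, at an exponential cost whose base grows with the condition number. For a discrete relative of (1), minimizing the number of violated linear relations, the ratios $n+1$ and $O(n/\log n)$ are known [7, 8]. We know of no better guarantee for (1) under the batch condition, and of no lower bound.

### 1.2. Contents

Section 2 summarizes the results. Section 3 describes the stationary points of (1) and gives a deterministic method. Section 4 gives a stochastic method, and Section 5 shows that it is optimal up to polynomial factors. Section 6 discusses implementation and limitations. All proofs are in the Appendix.

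### 1.3. Notation

Vector norms are Euclidean and matrix norms are spectral. We write $J(x)=F'(x)$. For $B\subseteq\{1,\dots,m\}$, $F_B$ and $J_B$ keep the rows in $B$. An *oracle call* returns $F(x)$ and $J(x)$. We assume $f(x_0)>0$ at the starting point.

A vector $c$ *conforms to* $v$ if $c_iv_i>0$ whenever $c_i\ne0$. A *box* $Q\subset\mathbb R^m$ is a product of closed intervals, with Euclidean projection $\pi_Q$. We set

$$v_Q(x)=F(x)-\pi_Q(F(x)),\qquad d_Q(x)=\|v_Q(x)\|,\qquad Q(t)=\{u:\ |u_i|\le t_i\ \ \forall i\}.$$

## 2. Main results

Let $L$, $M$ and $\sigma$ be the constants of Assumptions 1 and 2 below, and put

$$N(\epsilon)=\left\lceil\frac2{\sigma^2}\left(Lf(x_0)+M^2\ln\Big(1+\frac{f(x_0)}\epsilon\Big)\right)\right\rceil .$$

Table 1 lists the results. The last two rows are the main ones. In them, "poly" denotes a factor polynomial in $L$, $M$, $1/\sigma$, $f(x_0)$, $\ln m$ and $\ln(1/\epsilon)$.

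| Method | System | Guarantee | Oracle calls | Theorem |
|---|---|---|---|---|
| Scheme 1 | consistent | $f\le\epsilon$ | $N(\epsilon)$ | 1 |
| Scheme 2 | arbitrary | $(\sqrt{n+1},\epsilon)$-solution | $N(\epsilon)$ | 2 |
| Scheme 3, repeated | arbitrary | $(\rho,\epsilon)$-solution | $(1-\rho^{-2})^{-(n+1)}\cdot\mathrm{poly}$ | 3 |
| any randomized method | worst case, $m=n+1$ | $(\rho,\epsilon)$-solution | at least $\dfrac{(1-\rho^{-2})^{-n}}{1800\,n^2}-1$ | 4 |

*Table 1. Upper and lower bounds for $m>n$.*

## 3. Modified Gauss–Newton method for overdetermined systems

### 3.1. Assumptions and local model

Throughout, $m>n$ and the following two assumptions hold.

**Assumption 1.** For all $x,y$ we have $\|J(x)-J(y)\|\le L\|x-y\|$ and $\|J(x)\|\le M$.

**Assumption 2 (batch Polyak–Łojasiewicz condition).** For all $x$ and all $B$ with $|B|=n$, we have $\sigma_{\min}(J_B(x))\ge\sigma>0$.

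Assumption 2 is Assumption 7 of [1] for the batch size $b=n$, with $\sigma^2=n\mu$. Two families of examples are:

- *Ridge systems* $F_i(x)=\phi_i(\langle a_i,x\rangle)$, where any $n$ of the $a_i$ are independent and each $\phi_i'$ is Lipschitz and lies between two positive constants.
- Systems $F(x)=(x,\psi(x))$, where $\nabla\psi$ is bounded and Lipschitz and each partial derivative is bounded away from zero.

We use Hadamard's theorem [9, Theorem 5.3.10]: a $C^1$ map $G:\mathbb R^n\to\mathbb R^n$ with $\sup_x\|G'(x)^{-1}\|<\infty$ is a diffeomorphism onto $\mathbb R^n$. Thus every $F_B$ with $|B|=n$ is a diffeomorphism. In particular, $f$ is coercive and has a minimizer $x^*$. The boundedness of residuals required in [1, Assumption 5] therefore cannot hold on all of $\mathbb R^n$, and we do not assume it.

The normalized squares step [1] for a residual $v$ minimizes the local model

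$$\frac\tau2+\frac{\|v+J(x)h\|^2}{2\tau}+\frac L2\|h\|^2,\qquad\tau=\|v\|,$$

over $h$. It leads to the point

$$T(x,v)=x-\big(J(x)^TJ(x)+L\|v\|I\big)^{-1}J(x)^Tv.$$

> **Scheme 1. Normalized squares for a box.**
>
> **Input:** $x_0$, a box $Q\ni0$, a number of steps $N$.
>
> **Repeat for** $k=0,\dots,N-1$: set $x_{k+1}=T(x_k,v_Q(x_k))$.
>
> **Output:** $x_N$.

For $Q=\{0\}$ this is the deterministic method of [1] with $\tau_k=f(x_k)$ and constant $L$.

### 3.2. Analysis of the scheme

**Theorem 1.**

1. *For all $x$ and $y$,*
$$\|J(x)^T(F(x)-F(y))\|\ge\sigma\|F(x)-F(y)\|.$$
2. *If $f^*=0$, the root is the only stationary point of $f^2$. Scheme 1 with $Q=\{0\}$ reaches $f\le\epsilon$ in $N(\epsilon)$ steps from any starting point.*
3. *In general, if $J(x)^TF(x)=0$, then*
$$f(x)\le\bar\chi(x)f^*,\qquad\bar\chi(x)=\max_{|B|=n}\|J(x)J_B(x)^{-1}\|\le M/\sigma.$$

So in a consistent system the condition on batches passes to the full residual with the same constant $\sigma$, although $J(x)$ is not surjective. The number $\bar\chi$ is the condition number known from weighted linear least squares [11].

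Part 3 cannot be improved, even for $n=1$ and $m=2$. Take $F(x)=(x,\psi(x))$ with $\psi$ decreasing as in the second example above. For small $a,\eta>0$, arrange that $\psi(x)=1-a(x-a)$ near $x=a$ and that $\psi(a+\eta)=0$. Then $a$ is a strict local minimizer, and

$$f(a)=\sqrt{1+a^2},\qquad f^*\le a+\eta,\qquad\bar\chi(a)=\sqrt{1+a^2}/a.$$

Local minima can therefore be arbitrarily bad.

The next scheme avoids them by enlarging the box whenever $n+1$ equations prove that it is too small. The enlargement rule is the greedy covering step of [12].

> **Scheme 2. Normalized squares with a growing box.**
>
> **Input:** $x_0$, a number of steps $N$. Set $t=0$.
>
> **Repeat for** $k=0,\dots,N-1$:
> 1. Compute $v=v_{Q(t)}(x_k)$.
> 2. If a nonzero $c\in\ker J(x_k)^T$ conforms to $v$, choose one whose support $C$ has $n+1$ elements. Add $\Delta=\min_{i\in C}(F_i(x_k)^2-t_i^2)$ to $t_i^2$ for every $i\in C$, and return to item 1.
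> 3. Set $x_{k+1}=T(x_k,v)$.
>
> **Output:** $x_N$ and $t$.

**Theorem 2.** *For $N=N(\epsilon)$, the output of Scheme 2 satisfies*

$$\frac{\|t\|}{\sqrt{n+1}}\le f^*\le f(x_N)\le\|t\|+\epsilon.$$

*In particular, $x_N$ is a $(\sqrt{n+1},\epsilon)$-solution.*

The ratio depends neither on $m$ nor on the conditioning, and the method certifies it with a lower bound on $f^*$.

## 4. Stochastic modification

### 4.1. Scheme of the method

To obtain smaller ratios, we draw the shape of the box at random and find the smallest multiple of it that meets the image of $F$.

> **Scheme 3. Normalized squares with a random box (one run).**
>
> **Input:** $x_0$ and $\epsilon$. Set $\delta=\sigma\epsilon/(2M)$.
>
> Draw independent standard exponentials $w_1,\dots,w_m$ and put $t_i=\sqrt{w_i}$. Set $s_-=0$, $s_+=f(x_0)/\min_it_i$ and $\bar x=x_0$.
>
> **Repeat while** $(s_+-s_-)\|t\|>\delta$:
> 1. Put $s=(s_-+s_+)/2$. Run Scheme 1 from $x_0$ with the box $Q(st)$ for $N(\delta)$ steps, and call the result $x$.
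> 2. If $d_{Q(st)}(x)\le\delta$, set $s_+=s$ and $\bar x=x$. Otherwise set $s_-=s$.
>
> **Output:** $\bar x$.

### 4.2. Convergence analysis

**Theorem 3.** *For every $\rho>1$, one run of Scheme 3 returns a $(\rho,\epsilon)$-solution with probability at least*

$$(1-\rho^{-2})^{n+1}.$$

*The expected number of oracle calls in a run is at most*

$$(N(\delta)+1)\big(2+\log_2(m+mf(x_0)/\delta)\big).$$

The scheme does not use $\rho$. The best of $\lceil(1-\rho^{-2})^{-(n+1)}\ln(1/p)\rceil$ independent runs is a $(\rho,\epsilon)$-solution with probability at least $1-p$.

Exponential weights are a known way to turn a sum into a maximum at a fixed point [13]. Here the minimizer depends on the weights, and Lemma 6 controls this dependence exactly. Its proof uses an identity of the Gamma type known for Poisson processes [15], which is related to the sampling lemma for linear programs [14].

Lemma 6 also applies beyond our setting. It covers the $\ell_p$ norm of the residual, with $\rho^{-p}$ in place of $\rho^{-2}$. It also covers coercive sums of nonnegative, locally Lipschitz, strictly quasiconvex functions.

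## 5. Lower complexity bound

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $1+1/n\le\rho^2\le n+1$ and $\epsilon\le n^{-3/2}/5$. Consider the systems with $m=n+1$ that satisfy Assumptions 1 and 2 with $L,M,1/\sigma,f(0)\le Kn^5$. If a randomized method finds a $(\rho,\epsilon)$-solution of every such system with probability at least $1/2$, using at most $k$ oracle calls, then*

$$k+1\ge\frac{(1-\rho^{-2})^{-n}}{1800\,n^2}.$$

In this range $(1-\rho^{-2})^{-1}\le n+1$. So on this class, with $\epsilon=n^{-3/2}/5$, Theorems 3 and 4 show that the oracle complexity is

$$(1-\rho^{-2})^{-n}\,n^{\pm O(1)}.$$

For example, the ratio $\sqrt2$ costs $2^n$ calls up to polynomial factors. The best ratio attainable with polynomially many calls has order $\sqrt{n/\ln n}$, so Scheme 2 is within a factor $O(\sqrt{\ln n})$ of optimal.

The closest result we know concerns optimal exponential-time approximation for monotone set systems [16], where the variables are Boolean and the base is different. The distribution of the hidden point in our proof comes from the information theory of the exponential law [17].

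The batch size $n$ in Assumption 2 is also sharp. For $n\ge2$, let

$$F(x)=A(x_1,\dots,x_{n-1})^T+(1-\beta(x_n-s))\,c.$$

Here all maximal minors of $A$ are nonzero, $c\notin\operatorname{range}A$, and $\beta$ is a smooth compactly supported function with $\beta(0)=1$. Every batch of $n-1$ equations is uniformly nondegenerate, and $f^*=0$. But the shift $s$ is arbitrary, so no fixed number of calls suffices to find a point with small residual.

## 6. Implementation and limitations

Item 2 of Scheme 2 is a linear feasibility problem and needs no extra oracle calls. Each pass removes an index from the support of $v$, so there are at most $m$ passes per step.

When $m$ is much larger than $n$, some $n$ rows of $J$ must be nearly dependent. Then $\sigma$ is small and $N(\delta)$ may be very large. This affects the cost of a run of Scheme 3, but not the number of runs. For ridge systems $F^{-1}(Q)$ is a polyhedron, so a linear program can replace Scheme 1, and $\sigma$ enters only through the number of bisections.

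Theorem 4 is proved for $m=n+1$ and in the oracle model. We do not know whether a deterministic method can match Theorem 3.

## Appendix

### Auxiliary statements

Lemmas 1 and 5 are global forms of the classical de la Vallée Poussin argument [6]. Lemma 2 is the linear algebra behind Hoffman's bound [10] and the number $\bar\chi$ [11]. We include the proofs for completeness.

**Lemma 1.** *Let $0\ne c\in\ker J(x)^T$.*

1. *Some vector in $\ker J(x)^T$ with exactly $n+1$ nonzero entries conforms to $c$.*
2. *For every $y\ne x$ there is an index $i$ with $c_i(F_i(y)-F_i(x))>0$.*

*Proof.* Zero lies in the convex hull of the vectors $\operatorname{sign}(c_i)\nabla F_i(x)$ with $c_i\ne0$. By Carathéodory's theorem $n+1$ of them suffice, and by Assumption 2 fewer do not. This proves part 1.

For part 2 we may therefore assume that $c$ has support $C=B\cup\{j\}$ with $|B|=n$. Consider the curve

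$$x(s)=F_B^{-1}\big((1-s)F_B(x)+sF_B(y)\big),\qquad s\in[0,1].$$

The kernel of $J_C(x(s))^T$ is one-dimensional, and its nonzero vectors have no zero entries. Let $c(s)$ be the kernel vector with $c_j(s)=c_j$. It is continuous in $s$, so its signs are those of $c=c(0)$.

We have $\sum_{i\in C}c_i(s)\frac d{ds}F_i(x(s))=0$. For $i\in B$ the derivative is constant, and for $i=j$ the coefficient is constant. Integration gives

$$\sum_{i\in C}\bar c_i\,(F_i(y)-F_i(x))=0,\qquad\bar c_i=\int_0^1c_i(s)\,ds.$$

Since $F_B(y)\ne F_B(x)$, some term is nonzero. Hence some term is positive. ∎

For $|B|=n$, let $\Pi_B(x)$ map $u\in\mathbb R^m$ to the vector that equals $J_B(x)^{-T}J(x)^Tu$ on $B$ and zero elsewhere. It is a projector of rank $n$ and norm $\|J(x)J_B(x)^{-1}\|$.

**Lemma 2.** *Suppose that no nonzero vector of $\ker J(x)^T$ conforms to $v$. Then $v$ is a convex combination of the vectors $\Pi_B(x)v$, and $\|J(x)^Tv\|\ge\sigma\|v\|$.*

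*Proof.* The vectors $u$ that conform to $v$ and satisfy $J^Tu=J^Tv$ form a polyhedron containing $v$. By hypothesis its recession cone is trivial, so it is the convex hull of its vertices.

The rows of $J$ indexed by the support of a vertex are independent, since otherwise the vertex could be moved both ways along a kernel vector. So the support lies in some $B$ with $|B|=n$, and the vertex equals $\Pi_Bv$. Finally, $\|\Pi_Bv\|\le\|J^Tv\|/\sigma$. ∎

**Lemma 3.** *Let $Q$ be a box with $F^{-1}(Q)\ne\emptyset$. For every $x$, the vector $v=v_Q(x)$ satisfies the hypothesis of Lemma 2. Moreover,*

$$\operatorname{dist}(x,F^{-1}(Q))\le d_Q(x)/\sigma.$$

*Proof.* The case $v=0$ is trivial, so let $v\ne0$. Take $y$ with $F(y)\in Q$; then $y\ne x$. Whenever $v_i\ne0$, we have $v_i(F_i(y)-F_i(x))<0$. A nonzero kernel vector conforming to $v$ would therefore contradict Lemma 1.

Consequently, wherever $d_Q>0$, its gradient $J^Tv_Q/\|v_Q\|$ has norm at least $\sigma$. For $0<\sigma'<\sigma$, let $y$ minimize $d_Q(y)+\sigma'\|y-x\|$. The gradient bound forces $d_Q(y)=0$, and then $\sigma'\|y-x\|\le d_Q(x)$. Let $\sigma'\to\sigma$. ∎

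**Lemma 4.** *Let $N=N(\epsilon)$ and let $0\in Q_0\subseteq\dots\subseteq Q_{N-1}$ be boxes. Suppose that for all $k<N$,*

$$v_k=v_{Q_k}(x_k),\qquad x_{k+1}=T(x_k,v_k),\qquad\|J(x_k)^Tv_k\|\ge\sigma\|v_k\|.$$

*Then $d_{Q_{N-1}}(x_N)\le\epsilon$.*

*Proof.* Put $\tau_k=\|v_k\|$ for $k<N$ and $\tau_N=d_{Q_{N-1}}(x_N)$. If some $\tau_k$ is zero, so are all later ones. Assume therefore that all are positive.

Write $J=J(x_k)$ and $h=x_{k+1}-x_k$. By Assumption 1,

$$\tau_{k+1}\le\|F(x_{k+1})-\pi_{Q_k}(F(x_k))\|\le\|v_k+Jh\|+\frac L2\|h\|^2 .$$

The right side is at most the local model at $h$. Evaluating the minimum of the model gives

$$\tau_{k+1}\le\tau_k-\frac{\langle(J^TJ+L\tau_kI)^{-1}J^Tv_k,\,J^Tv_k\rangle}{2\tau_k}\le\tau_k-\frac{\sigma^2\tau_k}{2(M^2+L\tau_k)}.$$

The function $U(\tau)=L\tau+M^2\ln\tau$ is concave and increasing, so $U(\tau_{k+1})\le U(\tau_k)-\sigma^2/2$. Since $\tau_0\le f(x_0)$, the inequality $\tau_N>\epsilon$ would give

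$$N\sigma^2/2<Lf(x_0)+M^2\ln(f(x_0)/\epsilon),$$

contrary to the definition of $N$. ∎

**Lemma 5.** *For any positive $t_1,\dots,t_m$, the function $g(x)=\max_i|F_i(x)|/t_i$ has exactly one local minimizer, and it is global.*

*Proof.* A global minimizer exists by coercivity. It suffices to show that every local minimizer $x$ is a strict global minimizer. If $g(x)=0$, this follows from the injectivity of $F_B$.

Let $g(x)>0$, and call $i$ active if $|F_i(x)|/t_i=g(x)$. Zero lies in the convex hull of the vectors $\operatorname{sign}(F_i(x))\nabla F_i(x)$ over active $i$, since otherwise some direction decreases all active terms. So some nonzero $c\in\ker J(x)^T$ is supported on active indices and conforms to $F(x)$.

For $y\ne x$, Lemma 1 now gives an active $i$ with $|F_i(y)|>|F_i(x)|$. Hence $g(y)>g(x)$. ∎

The next lemma is the core of Theorem 3.

**Lemma 6.** *Let $\ell_1,\dots,\ell_m:\mathbb R^n\to[0,\infty)$ be locally Lipschitz, and let $\ell=\sum_i\ell_i$ be coercive with minimum $\ell^*>0$. Suppose that for every $w\in(0,\infty)^m$ the function $\max_i\ell_i/w_i$ has exactly one local minimizer $\hat x(w)$. If the $w_i$ are independent standard exponentials, then for every $\beta>1$,*

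$$\mathbb P\big(\ell(\hat x(w))\le\beta\ell^*\big)\ge(1-1/\beta)^{n+1}.$$

*Proof.* By coercivity and uniqueness, $\hat x(w)$ is the global minimizer and is continuous in $w$. Let $z=z(w)>0$ be the minimum value, and let $C(w)=\{i:\ell_i(\hat x)=zw_i\}$ be the active set.

*Step 1: almost surely $|C(w)|\le n+1$.* If $C(w)=C$, then $w_C$ lies in the image of the locally Lipschitz map $(x,z)\mapsto\ell_C(x)/z$ of $n+1$ variables. For $|C|\ge n+2$ this image has measure zero.

*Step 2: inactive weights do not matter.* Suppose $C(w)=C$. Let $w'$ belong to the orthant

$$w'_C=w_C,\qquad w'_j>\ell_j(\hat x)/z\quad(j\notin C).\tag{2}$$

The objectives for $w$ and $w'$ coincide near $\hat x$. So $\hat x$ is a local minimizer for $w'$, and hence $\hat x(w')=\hat x$, $z(w')=z$ and $C(w')=C$.

Any two orthants (2) with the same $w_C$ intersect. Therefore, for fixed $w_C$, the set $\{w:C(w)=C\}$ is either empty or a single orthant (2), on which $\hat x$ and $z$ are constant.

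*Step 3: comparison with the optimum.* Let $x^*$ minimize $\ell$, and put $y_i=\ell_i(x^*)/\ell^*$, so that $\sum_iy_i=1$. Let

$$\Theta=\min_{i:\,y_i>0}w_i/y_i,$$

and let $\iota$ be the index attaining this minimum. Then $\Theta$ is a standard exponential. By lack of memory, given $(\Theta,\iota)$, the variables $\xi_i=w_i-\Theta y_i$ with $i\ne\iota$ are independent standard exponentials. Put

$$X=\sum_{i\ne\iota}\big(\ell_i(\hat x)/z-\Theta y_i\big)_+ .$$

Evaluating the objective at $x^*$ gives $z\le\ell^*/\Theta$. Also $\ell_\iota(\hat x)/z\le w_\iota=\Theta y_\iota$. Hence

$$\ell(\hat x)\le z(\Theta+X)\le\ell^*(1+X/\Theta).\tag{3}$$

*Step 4: change of rate.* Fix $(\Theta,\iota)$. For $\lambda>0$, let $\mathbb P_\lambda$ be the law under which the $\xi_i$ are independent exponentials of rate $\lambda$.

Fix a set $C$, put $\nu=|C\setminus\{\iota\}|$, and fix the $\xi_i$ with $i\in C\setminus\{\iota\}$. By Step 2, the event $C(w)=C$ is then either impossible or, up to a null set, says that each remaining $\xi_j$ exceeds the $j$th summand of $X$. These summands are determined by the fixed variables. The summands with $i\in C$ equal $\xi_i$.

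Integrating out the remaining variables gives

$$\mathbb P_\lambda(C(w)=C)=\int_D\lambda^\nu e^{-\lambda X}\prod_{i\in C\setminus\{\iota\}}d\xi_i=\mathbb E_1\big[\lambda^\nu e^{-(\lambda-1)X};\ C(w)=C\big],$$

where the domain $D$ does not depend on $\lambda$. Now sum over $C$, treating $\nu=|C(w)\setminus\{\iota\}|$ as a random variable:

$$\mathbb E_1\big[\lambda^\nu e^{-(\lambda-1)X}\big]=1.\tag{4}$$

*Step 5: conclusion.* By Step 1, for almost every $(\Theta,\iota)$ we have $\nu\le n+1$ almost surely. Let $X'$ be $X$ plus $n+1-\nu$ further independent standard exponentials. Each of them contributes a factor $1/\lambda$ to the Laplace transform, so (4) gives

$$\mathbb E\big[e^{-(\lambda-1)X'}\mid\Theta,\iota\big]=\lambda^{-(n+1)}.$$

Thus $X'$ has the Gamma law of shape $n+1$ and is independent of $\Theta$. By (3), the required probability is at least

$$\mathbb P\big(\Theta\ge X'/(\beta-1)\big)=\mathbb E\,e^{-X'/(\beta-1)}=(1-1/\beta)^{n+1}.\qquad∎$$

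### Main statements

**Proof of Theorem 1.** Part 1 follows from Lemmas 3 and 2 with $Q=\{F(y)\}$. Part 2 follows from part 1 with $y=x^*$, the injectivity of $F_B$, and Lemma 4.

For part 3, put $v=F(x)-F(x^*)$. Since $J(x)^TF(x)=0$, we have $\Pi_Bv=-\Pi_BF(x^*)$. By Lemmas 3 and 2, $F(x)=F(x^*)+v$ is a convex combination of the vectors $(I-\Pi_B)F(x^*)$. A projector $\Pi\ne0,I$ satisfies $\|I-\Pi\|=\|\Pi\|$. So each of these vectors has norm at most $\bar\chi(x)f^*$. ∎

**Proof of Theorem 2.** The vector required in item 2 exists by Lemma 1. Consider the quantity

$$\Gamma=\sum_i\min\{t_i^2,F_i(x^*)^2\}\le(f^*)^2.$$

In a pass through item 2, the vector $c$ conforms to $F(x_k)$. By Lemma 1, some $i\in C$ satisfies $|F_i(x^*)|\ge|F_i(x_k)|$; this is trivial if $x_k=x^*$. After the pass, $t_i^2\le F_i(x_k)^2$ still holds for this $i$.

So the pass increases $\Gamma$ by at least $\Delta$, while it increases $\|t\|^2$ by $(n+1)\Delta$. Hence $\|t\|^2\le(n+1)(f^*)^2$ at all times.

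When item 3 is reached, the hypothesis of Lemma 2 holds. Lemma 4 then gives $d_{Q(t)}(x_N)\le\epsilon$, and so $f(x_N)\le\|t\|+\epsilon$. ∎

**Proof of Theorem 3.** Let $\hat x$ be the minimizer in Lemma 5 and let $\hat s$ be the minimum value. Then $F^{-1}(Q(\hat st))=\{\hat x\}$.

If $s\ge\hat s$, the box $Q(st)$ has a nonempty preimage. By Lemmas 3, 2 and 4, the test in item 2 then succeeds. So the bisection maintains $s_-\le\hat s$ and $d_{Q(s_+t)}(\bar x)\le\delta$. At termination,

$$d_{Q(\hat st)}(\bar x)\le\delta+(s_+-s_-)\|t\|\le2\delta.$$

Lemma 3 gives $\|\bar x-\hat x\|\le2\delta/\sigma$. Hence $f(\bar x)\le f(\hat x)+\epsilon$.

If $f^*=0$, then $f(\hat x)=0$. If $f^*>0$, apply Lemma 6 with $\ell_i=F_i^2$ and $\beta=\rho^2$; its hypothesis holds by Lemma 5. This proves the probability bound.

Each bisection costs at most $N(\delta)+1$ calls. The number of bisections is at most

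$$1+\log_2\Big(1+\frac{f(x_0)}\delta\Big)+\frac12\log_2\frac{\sum_iw_i}{\min_iw_i}.$$

Jensen's inequality gives $\mathbb E\ln\sum_iw_i\le\ln m$. The minimum is exponential with rate $m$, so $-\mathbb E\ln\min_iw_i\le\ln m+0.6$. The last term therefore has mean at most $\log_2m+1$. ∎

**Proof of Theorem 4.** Put $\kappa=\rho^2-1\in[1/n,n]$ and $q=1-\rho^{-2}=\kappa/\rho^2$.

*The hidden point.* Let $y_1,\dots,y_n$ be independent. Each is zero with probability $q$ and is a standard exponential otherwise. For $u\ge0$,

$$\mathbb E\big[e^{y_i/q};\,y_i\le u\big]=q+(1-q)\int_0^ue^{s(1-q)/q}\,ds=q\,e^{u(1-q)/q}.$$

Let $Y=\sum_iy_i$. For every $u\in[0,\infty)^n$ and every $a$, it follows that

$$\mathbb P(y\le u,\ Y\ge a)\le q^n\exp\Big(\frac{\rho^{-2}\sum_iu_i-a}{q}\Big).\tag{5}$$

By Markov's inequality, $Y\le2n/\rho^2$ with probability at least $1/2$. The interval $[0,2n/\rho^2]$ is covered by at most $2n/\kappa+1\le3n^2$ intervals of length $q$. So there is $a\in[0,2n/\rho^2]$ for which the event $W=\{a\le Y\le a+q\}$ has probability at least $1/(6n^2)$. We draw $y$ conditionally on $W$.

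*The system.* Put

$$S=\rho^2a+3\kappa\le5n,\qquad r=\frac\kappa{6n},\qquad\gamma=\frac{\sqrt\kappa}{2n}.$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With positive parts and square roots taken coordinatewise, define

$$\alpha(x)=\chi\Big(\frac{S+\kappa-\|x_+\|^2}\kappa\Big),\qquad\omega_y(x)=\chi\Big(\frac{\|(\sqrt y-x)_+\|^2}{r^2}\Big),$$

$$F(x)=(x,\psi(x)),\qquad\psi(x)=2\sqrt S\,\alpha(x)\,\omega_y(x)-\gamma\sum_ix_i.$$

Both $\alpha$ and $\omega_y$ are nonnegative and nonincreasing in every coordinate. Hence $\partial_j\psi\le-\gamma$ for all $j$.

The gradients of $\alpha$ and $\omega_y$ have norms $O(n^{3/2})$ and $O(n^2)$, and Lipschitz constants $O(n^3)$ and $O(n^4)$. Therefore $M=O(n^{5/2})$, $L=O(n^{9/2})$ and $f(0)=O(\sqrt n)$.

If $B$ omits the last row, then $J_B=I$. If it omits a row $j\le n$ and $\|J_Bh\|\le1$, then $\sum_{i\ne j}h_i^2\le1$ and $\gamma|h_j|\le1+M$. So $1/\sigma=O(n^4)$, and the system belongs to the stated class.

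*The optimal value.* At $x=\sqrt y$ we have $\omega_y=0$, so $f(x)^2\le Y(1+\gamma^2n)$. On $W$ we have $\rho^2Y\le\rho^2a+\kappa\le3n$. Hence $\rho^2(f^*)^2\le S-\kappa$, and

$$\rho f^*+\epsilon\le\sqrt S-\frac\kappa{2\sqrt S}+\epsilon\le\sqrt S.\tag{6}$$

*Revealing points.* Call $x$ *revealing* if $\|x_+\|^2\le S+\kappa$ and $\|(\sqrt y-x)_+\|\le r$. Near any other point, $F$ coincides with the system $F^0$ obtained by replacing $\omega_y$ with $1$. The system $F^0$ does not depend on $y$.

A point that is not revealing has $f(x)>\sqrt S$. This is clear if $\|x\|^2>S$. Otherwise $\alpha(x)=\omega_y(x)=1$, and $\psi(x)\ge2\sqrt S-\gamma\sqrt{nS}>\sqrt S$. By (6), every $(\rho,\epsilon)$-solution is revealing.

Now fix $x$ with $\|x_+\|^2\le S+\kappa\le6n$, and put $u_i=((x_i)_++r)^2$. If $x$ is revealing, then $y\le u$. Moreover,

$$\sum_iu_i\le\big(\sqrt{S+\kappa}+r\sqrt n\big)^2\le S+2\kappa=\rho^2a+5\kappa.$$

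By (5), any fixed point is revealing with conditional probability at most $6n^2e^5q^n<900\,n^2q^n$.

*Conclusion.* Fix the random seed of the method and run it on $F^0$, stopping after at most $k$ calls. Its queries and its output form at most $k+1$ points that do not depend on $y$. If none of them is revealing, the method behaves identically on $F$ and fails. Averaging over the seed and over $y$ gives

$$\tfrac12\le900\,n^2(k+1)\,q^n.\qquad∎$$
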